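\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\W}{W^{1,p}_0}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\sn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dv}{div}

\title[A short proof of shape stability]{A Short Proof of Shape Stability for Solenoidal Optimal Controls in a Coupled System of Hammerstein Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider an optimal control problem for a monotone Dirichlet problem with solenoidal controls in the coefficients, coupled with an equation of Hammerstein type. A theorem of Kupenko and Manzo states that this problem is Mosco-stable under two kinds of admissible domain perturbations, provided the target and the Hammerstein datum vanish outside the limit domain and the Hammerstein solution set is lower semicontinuous in the elliptic state. We give a short proof, which also yields strong convergence of the optimal states along subsequences. Like the original proof, it needs the Hammerstein equation to be compatible with restriction and extension by zero. We state this convention explicitly and show that it cannot be omitted.
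\end{abstract}

\maketitle

\section{Introduction}

The purpose of this paper is to simplify the proof of the shape stability theorem of Kupenko \& Manzo \cite[Theorems 5.2 and 5.3]{KM}. It concerns the optimal control problem (OCP)
\begin{equation}\label{cost}
I_\Omega(\U,y,z)=\int_\Omega|z-z_d|^p\,dx\longrightarrow\inf
\end{equation}
under the constraints
\begin{gather}
-\dv\big(\U(x)\Phi(\nabla y)\big)+|y|^{p-2}y=f\ \text{ in }\Omega,\qquad y\in\W(\Omega),\quad\U\in U_{ad},\label{pde}\\
z+BF(y,z)=g\ \text{ in }\Omega,\qquad z\in L^p(\Omega).\label{ham}
\end{gather}
Here $p\ge2$, $\Phi(\zeta)=(|\zeta_j|^{p-2}\zeta_j)_{j=1}^N$, the operator $B$ is linear and nonnegative, and $F$ is nonlinear and possibly non-monotone. The question is whether optimal triplets and minimal values on perturbed domains converge to those on $\Omega$.

Control problems in coefficients may have no solution (Murat \cite{Murat}). D'Apice, De Maio \& Kogut \cite{DDK} obtained existence for solenoidal controls and introduced Mosco-stability for such problems. The paper \cite{KM} extends this theory to the coupled system, for perturbations in the Hausdorff complementary topology (Bucur \& Trebeschi \cite{BT}) and in the sense of Dancer \cite{Dancer}. A related system on a fixed domain is studied by Durante, Kupenko \& Manzo \cite{DKM}. We know of no proof of the stability theorem other than that in \cite{KM}.

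That proof identifies the weak limit of the nonlinear fluxes by arguments from earlier papers and recovers the boundary condition for each kind of perturbation. It then proves separately that the states converge strongly when the control is fixed. The Hammerstein solutions are bounded by means of the adjoint and a right inverse of $B$.

Our main observation is that \emph{the elliptic states converge strongly even when the controls converge only weakly-$*$ and the domain moves}. For $p>2$ the monotonicity condition on $\U$ forces $\U$ to be diagonal, so the elliptic operator is uniformly monotone. One test function and one integration by parts then give strong convergence (Proposition \ref{state}). No weak limit of fluxes has to be identified, and this single proposition serves for existence and for both halves of the stability proof. The second observation is that the cost functional already bounds all the Hammerstein solutions that matter. So no a priori estimate for \eqref{ham} is needed. The conditions on $F$ called $(\mathfrak M)$ and $(\mathfrak A)$ in \cite{KM} are not needed either.

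The tools are classical. Comparison with a recovery sequence goes back to Mosco \cite{Mosco}. The integration by parts is the elementary case of the div--curl lemma of Murat \& Tartar \cite{MT}, whose effect on linear equations is well known in homogenization. Lemma \ref{closed} is Minty's argument \cite{Minty}, as in \cite{KM}, combined with the usual proof that monotone operators are locally bounded \cite{FHK}. The last step is the standard convergence of minima, again as in \cite{KM}. The geometry enters only through Mosco convergence of Sobolev spaces. For Hausdorff perturbations we take this from the theorem of \cite{BT}, which \cite{KM} also quotes.

One point in the formulation needs care. In \cite{KM} the letters $B$ and $F$ are used on all domains at once, and solutions of \eqref{ham} are restricted and extended by zero without a stated hypothesis. We record these two rules as (E) and (R) in Section \ref{sec:dom}, where we also fix the usual meaning of $p$-stability. The Appendix shows that the theorem is false without any one of these conventions. It plays no part in the proof.

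\section{Notation and preliminaries}

Let $D\subset\R^N$ be bounded and open, $2\le p<\infty$ and $q=p/(p-1)$. Functions on an open set $\omega\subseteq D$ are always extended by zero. Thus $\W(\omega)$ and $L^p(\omega)$ are closed subspaces of $\W(D)$ and $L^p(D)$, and restriction to $\omega$ is multiplication by the characteristic function $\chi_\omega$. We write $\langle\cdot,\cdot\rangle$ for duality pairings, $(\cdot,\cdot)$ for the scalar product in $\R^N$, and $\|\cdot\|_r$ for the $L^r$-norm. The norm of $\W(D)$ is given by
\[
\|y\|^p=\int_D\big(|\nabla y|_p^p+|y|^p\big)\,dx,\qquad|\zeta|_p^p=\sum_j|\zeta_j|^p.
\]
A family of domains $\{\Omega_\varepsilon\}_{\varepsilon>0}$ is studied along an arbitrary sequence $\varepsilon_k\to0$, and we write $\Omega_k=\Omega_{\varepsilon_k}$.

\subsection{Monotone operators}
For $0<\alpha\le\beta$, let $M_p^{\alpha,\beta}(D)$ be the set of measurable symmetric matrices $\U=[a_{ij}]$ such that, a.e.\ in $D$ and for all $\zeta,\eta\in\R^N$,
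\begin{equation}\label{class}
|a_{ij}|\le\beta,\qquad\big(\U(\Phi(\zeta)-\Phi(\eta)),\zeta-\eta\big)\ge0,\qquad\big(\U\Phi(\zeta),\zeta\big)\ge\alpha|\zeta|_p^p.
\end{equation}
For $y,v\in\W(D)$ put
\[
\langle A(\U,y),v\rangle=\int_D\big(\U\Phi(\nabla y),\nabla v\big)\,dx+\int_D|y|^{p-2}yv\,dx.
\]

\begin{lemma}\label{mono}
Let $c=2^{2-p}\min\{\alpha,1\}$. For all $\U\in M_p^{\alpha,\beta}(D)$ and $y,v\in\W(D)$,
\begin{equation}\label{um}
\langle A(\U,y)-A(\U,v),y-v\rangle\ge c\,\|y-v\|^p.
\end{equation}
\end{lemma}

\begin{proof}
For $p=2$ this follows from the last condition in \eqref{class}. Let $p>2$, and let $e_1,\dots,e_N$ be the standard basis. Then $\Phi'(e_j)h=(p-1)h_je_j$. In the second condition in \eqref{class} take $\eta=e_j$ and $\zeta=e_j+th$, divide by $t^2$, and let $t\to0$. This gives $h_j(\U e_j,h)\ge0$. For $h=e_j+se_i$ with $i\ne j$, we get $a_{jj}+sa_{ij}\ge0$ for all $s\in\R$. Hence $\U$ is diagonal, and $a_{jj}\ge\alpha$ by the last condition. Now apply to each term the scalar inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$.
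\end{proof}

Fix $f\in W^{-1,q}(D)$. The operator $A(\U,\cdot)$ is continuous and satisfies \eqref{um}. By the Browder--Minty theorem there is a unique $y_{\omega,\U}\in\W(\omega)$ with
\[
\langle A(\U,y_{\omega,\U}),v\rangle=\langle f,v\rangle\qquad\forall\,v\in\W(\omega).
\]
Inequality \eqref{um} with $v=0$ gives $c\|y_{\omega,\U}\|^{p-1}\le\|f\|_{W^{-1,q}(D)}$.

\subsection{Equations of Hammerstein type}
Among the conditions that \cite{KM} imposes on $B$ and $F$ on every open subset of $D$, we keep the following.

\begin{definition}
Operators $B:L^q(\omega)\to L^p(\omega)$ and $F:\W(\omega)\times L^p(\omega)\to L^q(\omega)$ form a \emph{Hammerstein pair} on $\omega$ if:
\begin{enumerate}
\item[$(H_1)$] $B$ is linear and continuous, and $\langle\nu,B\nu\rangle\ge0$ for all $\nu$;
\item[$(H_2)$] $F(y_k,z)\to F(y,z)$ strongly whenever $y_k\wto y$;
\item[$(H_3)$] $F$ is radially continuous: $\langle F(y,z+th),h\rangle\to\langle F(y,z),h\rangle$ as $t\downarrow0$;
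\item[$(H_4)$] $F$ has uniformly semi-bounded variation: for each bounded set $Y_0\subset\W(\omega)$ there is a continuous function $C$, with $C(R,t)=o(t)$ as $t\downarrow0$ for every $R$, such that
\[
\langle F(y,z_1)-F(y,z_2),z_1-z_2\rangle\ge-C(R,\sn{z_1-z_2})
\]
for $y\in Y_0$ and $\|z_1\|_p,\|z_2\|_p\le R$. Here $\sn{\cdot}$ is a compact seminorm, so that $z_k\wto0$ implies $\sn{z_k}\to0$.
\end{enumerate}
\end{definition}

\subsection{Convergence of sets}
Let $\Omega$ and $\Omega_k$ be open subsets of $D$.

\begin{definition}
The spaces $\W(\Omega_k)$ converge to $\W(\Omega)$ \emph{in the sense of Mosco}, written $\Omega_k\xrightarrow{M}\Omega$, if the following hold in $\W(D)$:
\begin{enumerate}
\item[$(M_1)$] each $v\in\W(\Omega)$ is the strong limit of a sequence $v_k\in\W(\Omega_k)$;
\item[$(M_2)$] if $v_k\in\W(\Omega_k)$, every weak limit of a subsequence lies in $\W(\Omega)$.
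\end{enumerate}
\end{definition}

Condition $(M_1)$ implies that
\begin{equation}\label{chi}
\chi_{\Omega_k}v\to v\ \text{ in }L^p(D)\qquad\forall\,v\in L^p(\Omega).
\end{equation}
Indeed, $\|v-\chi_{\Omega_k}v\|_p\le\|v-v_k\|_p\to0$ for $v\in\W(\Omega)$, and such $v$ are dense in $L^p(\Omega)$.

Let $\mathrm{cap}_p(K,G)$ be the variational $p$-capacity of $K$ in $G$ (see \cite{HKM}), and let $\mathbb B(x,t)$ denote an open ball. Let $w:(0,1)^2\times D\to\R_+$ be lower semicontinuous in the last variable, with $w(r,R,x)\to\infty$ as $r\to0$, locally uniformly in $x$. The \emph{Wiener class} $\mathcal W_w(D)$ consists of the open sets $\omega\subseteq D$ such that
\[
\int_r^R\left(\frac{\mathrm{cap}_p\big(\omega^c\cap\overline{\mathbb B}(x,t),\mathbb B(x,2t)\big)}{\mathrm{cap}_p\big(\overline{\mathbb B}(x,t),\mathbb B(x,2t)\big)}\right)^{\frac1{p-1}}\frac{dt}t\ge w(r,R,x)
\]
for all $x\in\partial\omega$ and $0<r<R<1$. We write $\Omega_k\xrightarrow{H^c}\Omega$ if $d(\cdot,\Omega_k^c)\to d(\cdot,\Omega^c)$ uniformly.

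\begin{theorem}[Bucur \& Trebeschi \cite{BT}; see also \cite{BB}]\label{BT}
If $\Omega_k\in\mathcal W_w(D)$ for all $k$ and $\Omega_k\xrightarrow{H^c}\Omega$, then $\Omega_k\xrightarrow{M}\Omega$.
\end{theorem}

We write $\Omega_k\xrightarrow{\rm top}\Omega$ if there are a compact set $K_0\subset\Omega$ of zero $p$-capacity and a compact set $K_1\subset\R^N$ of zero measure such that:
\begin{enumerate}
\item[$(D_1)$] if $\Omega'\subset\subset\Omega\setminus K_0$, then $\Omega'\subset\subset\Omega_k$ for large $k$;
\item[$(D_2)$] every open neighbourhood of $\overline\Omega\cup K_1$ contains $\Omega_k$ for large $k$.
\end{enumerate}

\section{The optimal control problem and its solvability}

Let $0\le\xi_1\le\xi_2$ belong to $L^\infty(D)$, and let $Q_1,\dots,Q_N$ be compact convex subsets of $W^{-1,q}(D)$. Denote the columns of $\U$ by $u_1,\dots,u_N$. The set of \emph{solenoidal admissible controls} is
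\[
U_{ad}=\big\{\U\in M_p^{\alpha,\beta}(D):\ \xi_1\le a_{ij}\le\xi_2\text{ a.e.},\ \dv u_j\in Q_j\ \text{ for all }i,j\big\}.
\]
This set is sequentially weakly-$*$ compact in $L^\infty(D;\R^{N\times N})$. Indeed, it is bounded, its pointwise constraints are linear equalities and inequalities in $\U$, and each $Q_j$ is weakly closed.

Fix $g,z_d\in L^p(D)$. Given a Hammerstein pair $(B_\omega,F_\omega)$ on $\omega$, define
\begin{gather*}
\HH_\omega(y)=\{z\in L^p(\omega):\ z+B_\omega F_\omega(y,z)=\chi_\omega g\},\\
\Xi_\omega=\{(\U,y,z):\ \U\in U_{ad},\ y=y_{\omega,\U},\ z\in\HH_\omega(y)\},\\
I_\omega(\U,y,z)=\|z-\chi_\omega z_d\|_p^p,\qquad m_\omega=\inf_{\Xi_\omega}I_\omega.
\end{gather*}
The OCP \eqref{cost}--\eqref{ham} on $\omega$ is to minimize $I_\omega$ over $\Xi_\omega$. Let $\tau$ be the product of the weak-$*$ topology of $L^\infty(D;\R^{N\times N})$ and the weak topologies of $\W(D)$ and $L^p(D)$.

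We need one convergence result for each state equation. The first is the key step of the paper.

\begin{proposition}\label{state}
If $\Omega_k\xrightarrow{M}\Omega$ and $\U_k\to\U$ weakly-$*$ in $U_{ad}$, then $y_{\Omega_k,\U_k}\to y_{\Omega,\U}$ strongly in $\W(D)$.
\end{proposition}

\begin{proof}
The sequence $y_k=y_{\Omega_k,\U_k}$ is bounded. So it suffices to prove the claim along any subsequence that has a weak limit $y$. By $(M_2)$ we have $y\in\W(\Omega)$, and by $(M_1)$ there are $v_k\in\W(\Omega_k)$ with $v_k\to y$ strongly. Then $r_k=y_k-v_k$ lies in $\W(\Omega_k)$ and $r_k\wto0$. By Rellich's theorem, $r_k\to0$ in $L^p(D)$. Testing the equation for $y_k$ with $r_k$ and using \eqref{um}, we get
\begin{equation}\label{key}
\begin{split}
c\|r_k\|^p&\le\langle f-A(\U_k,v_k),r_k\rangle\\
&=o(1)-\sum_{j=1}^N\int_D\Phi_j(\nabla v_k)\,(u_{j,k},\nabla r_k)\,dx,
\end{split}
\end{equation}
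where $u_{j,k}$ are the columns of $\U_k$.

The factor $\Phi_j(\nabla v_k)$ converges strongly in $L^q(D)$. The factor $(u_{j,k},\nabla r_k)$ tends to zero weakly in $L^p(D)$. Indeed, it is bounded there, and for $\varphi\in C_0^\infty(D)$
\[
\int_D\varphi\,(u_{j,k},\nabla r_k)\,dx=-\langle\dv u_{j,k},\varphi r_k\rangle-\int_Dr_k\,(u_{j,k},\nabla\varphi)\,dx\longrightarrow0,
\]
because $\varphi r_k\wto0$ in $\W(D)$ while $\dv u_{j,k}$ stays in the compact set $Q_j$. Hence \eqref{key} gives $\|r_k\|\to0$, that is, $y_k\to y$ strongly.

Given $\psi\in\W(\Omega)$, choose $\psi_k\in\W(\Omega_k)$ with $\psi_k\to\psi$ strongly. The products $\Phi_j(\nabla y_k)\partial_i\psi_k$ converge strongly in $L^1(D)$. So the identity $\langle A(\U_k,y_k),\psi_k\rangle=\langle f,\psi_k\rangle$ becomes $\langle A(\U,y),\psi\rangle=\langle f,\psi\rangle$ in the limit. Thus $y=y_{\Omega,\U}$.
\end{proof}

\begin{lemma}\label{closed}
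Let $(B,F)$ be a Hammerstein pair on $\omega$. Let $y_k\wto y$ in $\W(\omega)$, and let $z_k\wto z$ and $g_k\to g_0$ in $L^p(\omega)$. If $z_k+BF(y_k,z_k)=g_k$ for all $k$, then $z+BF(y,z)=g_0$.
\end{lemma}

\begin{proof}
Put $\nu_k=F(y_k,z_k)$, so that $z_k=g_k-B\nu_k$. Let $v\in L^p(\omega)$, and let $R$ bound $\|v\|_p$ and all $\|z_k\|_p$. Condition $(H_4)$ reads
\begin{equation}\label{minty}
\langle\nu_k,v-g_k\rangle+\langle\nu_k,B\nu_k\rangle\le\langle F(y_k,v),v-z_k\rangle+C(R,\sn{v-z_k}).
\end{equation}
The right-hand side converges, by $(H_2)$ and the compactness of the seminorm.

Taking $v=g_0\pm h$ and using $(H_1)$, we find $|\langle\nu_k,h\rangle|\le c_h+\|\nu_k\|_q\|g_k-g_0\|_p$ for every $h\in L^p(\omega)$, with $c_h$ independent of $k$. By the Banach--Steinhaus theorem, the sequence $\nu_k/(1+\|\nu_k\|_q\|g_k-g_0\|_p)$ is bounded in norm by some $L$. Since $g_k\to g_0$, this gives $\|\nu_k\|_q\le2L$ for large $k$. Thus $\nu_k\wto\nu$ along a subsequence, and $z+B\nu=g_0$.

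A continuous nonnegative quadratic form is weakly lower semicontinuous. Hence \eqref{minty} yields
\[
\langle\nu,v-z\rangle=\langle\nu,v-g_0\rangle+\langle\nu,B\nu\rangle\le\langle F(y,v),v-z\rangle+C(R,\sn{v-z}).
\]
Take $v=z+th$, with one $R$ for all $t\in(0,1]$. Divide by $t$ and let $t\downarrow0$. By $(H_3)$ we get $\langle\nu,h\rangle\le\langle F(y,z),h\rangle$ for every $h$, so $\nu=F(y,z)$.
\end{proof}

\begin{theorem}\label{exist}
Let $(B_\omega,F_\omega)$ be a Hammerstein pair on $\omega$, and let $\Xi_\omega\ne\emptyset$. Then the OCP on $\omega$ has a solution.
\end{theorem}

\begin{proof}
Along a minimizing sequence $(\U_k,y_k,z_k)$ the cost is bounded, and hence so is $z_k$. A subsequence therefore $\tau$-converges. Its limit lies in $\Xi_\omega$ by Proposition \ref{state}, with all domains equal to $\omega$, and by Lemma \ref{closed}. The limit is optimal because the norm is weakly lower semicontinuous.
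\end{proof}

\begin{remark}\label{nonempty}
The hypotheses of \cite{KM} imply $\Xi_\omega\neq\emptyset$. They include that $U_{ad}\ne\emptyset$, that $B$ has a right inverse $B_r^{-1}$, and that $\langle F(y,z)-B_r^{-1}g,z\rangle\ge0$ for large $\|z\|_p$. For a Hammerstein pair with the last two properties, $\HH_\omega(y)\neq\emptyset$ by the existence theorem \cite[Theorem 1.2.1]{AMJ}, as quoted in \cite{KM,DKM}. We make no other use of these properties.
\end{remark}

\section{Domain perturbations}\label{sec:dom}

From now on a Hammerstein pair is given on each of the sets $D$, $\Omega$ and $\Omega_k$. The corresponding equations are \emph{one equation posed on different domains}, in the following sense. For $\omega=\Omega$ or $\omega=\Omega_k$, and for $y\in\W(\omega)$:
\begin{enumerate}
\item[(E)] solutions extend by zero: if $z\in\HH_\omega(y)$, then $z+B_DF_D(y,z)=\chi_\omega g$;
\item[(R)] solutions restrict: if $z\in\HH_D(y)$, then $\chi_\omega z\in\HH_\omega(y)$.
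\end{enumerate}

\begin{remark}
Both rules hold if $BF$ commutes with restriction and extension by zero. They are not listed as hypotheses in \cite{KM}, but both are used there. Rule (E) is used to transfer the equation to $D$ in the proofs of \cite[Proposition 4.1 and Theorem 5.2]{KM}. Rule (R) is used in Step 2 of \cite[Proposition 4.2]{KM}, and again in \cite[Theorem 5.2]{KM}, where solutions on $D$ are taken as admissible states on the perturbed domains. Examples \ref{exE} and \ref{exR} show that neither rule can be dropped.
\end{remark}

As in \cite{KM}, we also assume that the solution set on $D$ is lower semicontinuous:
\begin{enumerate}
\item[$(\mathfrak B)$] if $y_k\to y$ strongly in $\W(D)$ and $z\in\HH_D(y)$, then there are $z_k\in\HH_D(y_k)$ with $z_k\to z$ strongly in $L^p(D)$.
\end{enumerate}

The set $\Omega$ is \emph{$p$-stable} if every $y\in W^{1,p}(\R^N)$ that vanishes a.e.\ outside $\overline\Omega$ belongs to $\W(\Omega)$. As usual, this membership includes $y=0$ a.e.\ outside $\Omega$. In \cite{KM} it is written as $y|_\Omega\in\W(\Omega)$, which says the same when $\partial\Omega$ has measure zero. Example \ref{exS} shows that in general the usual reading is required.

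\begin{definition}\label{adm}
The sequence $\{\Omega_k\}$ is an \emph{admissible perturbation} of $\Omega$ in either of the following cases:
\begin{enumerate}
\item $\Omega,\Omega_k\in\mathcal W_w(D)$ and $\Omega_k\xrightarrow{H^c}\Omega$;
\item $\Omega$ is $p$-stable and $\Omega_k\xrightarrow{\rm top}\Omega$.
\end{enumerate}
\end{definition}

The next fact is known; for the second case compare Daners \cite{Daners}.

\begin{lemma}\label{geom}
If $\{\Omega_k\}$ is an admissible perturbation of $\Omega$, then $\Omega_k\xrightarrow{M}\Omega$.
\end{lemma}

\begin{proof}
The first case is Theorem \ref{BT}. In the second, $C_0^\infty(\Omega\setminus K_0)$ is dense in $\W(\Omega)$ because $K_0$ has zero capacity \cite[Chapter 2]{HKM}. By $(D_1)$, each of its elements lies in $\W(\Omega_k)$ for large $k$. This gives $(M_1)$. By $(D_2)$, a closed ball disjoint from $\overline\Omega\cup K_1$ is disjoint from $\Omega_k$ for large $k$. So a weak limit as in $(M_2)$ vanishes a.e.\ outside $\overline\Omega\cup K_1$, and hence a.e.\ outside $\overline\Omega$. By $p$-stability it lies in $\W(\Omega)$.
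\end{proof}

\section{Mosco-stability of the control problem}

\begin{definition}[{\cite[Definition 5.1]{KM}}]
The OCP on $\Omega$ is \emph{Mosco-stable} along $\{\Omega_k\}$ if $m_{\Omega_k}\to m_\Omega$ and every sequence of optimal triplets $(\U_k,y_k,z_k)\in\Xi_{\Omega_k}$ has the following properties:
\begin{enumerate}
\item[(i)] it is relatively $\tau$-compact;
\item[(ii)] for each of its $\tau$-cluster points $(\U,y,z)$, the triplet $(\U,\chi_\Omega y,\chi_\Omega z)$ lies in $\Xi_\Omega$ and is optimal on $\Omega$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{main}
Let Hammerstein pairs satisfying {\rm(E)}, {\rm(R)} and $(\mathfrak B)$ be given on $D$, $\Omega$ and all $\Omega_k$. Assume that $\Xi_\Omega\ne\emptyset$ and that $g$ and $z_d$ vanish a.e.\ outside $\Omega$. Let $\{\Omega_k\}$ be an admissible perturbation of $\Omega$ or, more generally, let $\Omega_k\xrightarrow{M}\Omega$.

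Then the problems on $\Omega$ and $\Omega_k$ have solutions, and the OCP on $\Omega$ is Mosco-stable along $\{\Omega_k\}$. Moreover, along every $\tau$-convergent subsequence of optimal triplets, the states $(y_k,z_k)$ converge strongly in $\W(D)\times L^p(D)$.
\end{theorem}

\begin{proof}
By Lemma \ref{geom} we have $\Omega_k\xrightarrow{M}\Omega$. Put $\chi_k=\chi_{\Omega_k}$. By \eqref{chi}, $\chi_kg\to g$ and $\chi_kz_d\to z_d$ in $L^p(D)$.

\smallskip\noindent\textbf{Step 1.} \emph{Every triplet in $\Xi_\Omega$ can be approximated.}
Let $(\U,y,z)\in\Xi_\Omega$ and $y_k=y_{\Omega_k,\U}$. By Proposition \ref{state}, $y_k\to y$ strongly. By (E), $z\in\HH_D(y)$. So $(\mathfrak B)$ provides $\widehat z_k\in\HH_D(y_k)$ with $\widehat z_k\to z$ strongly. By (R), $(\U,y_k,\chi_k\widehat z_k)\in\Xi_{\Omega_k}$, and by \eqref{chi}, $\chi_k\widehat z_k\to z$ strongly. Hence $I_{\Omega_k}(\U,y_k,\chi_k\widehat z_k)\to I_\Omega(\U,y,z)$. Taking the infimum over $\Xi_\Omega$, we obtain
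\begin{equation}\label{upper}
\limsup_{k\to\infty}m_{\Omega_k}\le m_\Omega<\infty.
\end{equation}
Also each $\Xi_{\Omega_k}$ is nonempty, so all the problems have solutions by Theorem \ref{exist}.

\smallskip\noindent\textbf{Step 2.} \emph{Limits of admissible triplets are admissible.}
Suppose that $(\U_k,y_k,z_k)\in\Xi_{\Omega_k}$ $\tau$-converge to $(\U,y,z)$, possibly along a subsequence. Then $\U\in U_{ad}$. By Proposition \ref{state}, $y=y_{\Omega,\U}$ and $y_k\to y$ strongly. By (E),
\[
z_k+B_DF_D(y_k,z_k)=\chi_kg\longrightarrow g.
\]
Lemma \ref{closed} on $D$ gives $z\in\HH_D(y)$, and then (R) gives $(\U,y,\chi_\Omega z)\in\Xi_\Omega$. Since $z_k-\chi_kz_d\wto z-z_d$,
\begin{equation}\label{lower}
m_\Omega\le I_\Omega(\U,y,\chi_\Omega z)\le\|z-z_d\|_p^p\le\liminf_{k\to\infty}I_{\Omega_k}(\U_k,y_k,z_k).
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{Optimal triplets.}
Let $(\U_k,y_k,z_k)\in\Xi_{\Omega_k}$ be optimal. By \eqref{upper}, the numbers $\|z_k-\chi_kz_d\|_p^p=m_{\Omega_k}$ are bounded. So $z_k$ is bounded, as are $\U_k$ and $y_k$, and (i) follows.

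Along any $\tau$-convergent subsequence, \eqref{upper} forces equality throughout \eqref{lower}. This proves (ii) and shows that $m_{\Omega_k}\to m_\Omega$ along that subsequence. By (i), the whole sequence $m_{\Omega_k}$ converges to $m_\Omega$.

Along the same subsequence, $y_k\to y$ strongly by Step 2. The equalities in \eqref{lower} give $\|z_k-\chi_kz_d\|_p\to\|z-z_d\|_p$. Since $L^p(D)$ is uniformly convex, $z_k\to z$ strongly as well.
\end{proof}

\begin{remark}
In view of Remark \ref{nonempty}, Theorem \ref{main} contains \cite[Theorem 5.3]{KM}, read with the conventions of Section \ref{sec:dom}. Steps 1 and 2 are the assertions $(MS_2)$ and $(MS_1)$ of \cite[Theorem 5.2]{KM}.
\end{remark}

\section{Appendix}

We show that the conventions of Section \ref{sec:dom} are needed. In all three examples $p=2$, the only admissible control is the identity matrix, and $B_\omega$ is the identity operator. The operators satisfy $(H_1)$--$(H_4)$, $(\mathfrak B)$ and the conditions in Remark \ref{nonempty}. They also satisfy the conditions $(\mathfrak A)$ and $(\mathfrak M)$ of \cite{KM}: if $y_k\to y$ and $z_k\wto z$, then $\liminf\langle F(y_k,z_k),z_k\rangle\ge\langle F(y,z),z\rangle$, and convergence to this value implies $z_k\to z$. In each case this follows from the same properties of $\|z\|_2^2$.

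In the first two examples $D=(-1,3)$, $\Omega=(0,1)$ and $z_d=\chi_\Omega$. On the line, the capacity ratio at a boundary point is at least $1/2$. So the sets $\Omega$ and $\Omega_k$ in these examples lie in $\mathcal W_w(D)$ with $w=\frac12|\log(R/r)|$.

\begin{example}[(R) holds, (E) fails]\label{exE}
Let $F_\omega(y,z)=z-2\chi_\omega$ and $g=0$. Then $\HH_\omega(y)=\{\chi_\omega\}$. The sets $\Omega_k=(0,2)\setminus\{1+j/k:\ 0\le j<k\}$ converge to $\Omega$ in the $H^c$-topology. However, $m_{\Omega_k}=1$ and $m_\Omega=0$.
\end{example}

\begin{example}[(E) holds, (R) fails]\label{exR}
Let $g=2\chi_\Omega$ and
\[
F_\omega(y,z)=\big(1+4|s(z)-1|\big)z,\qquad s(z)=\int_\omega z\,dx.
\]
Condition $(H_4)$ holds with $\sn{z}=|s(z)|$, since for $d=z_1-z_2$
\[
\langle F_\omega(y,z_1)-F_\omega(y,z_2),d\rangle\ge\|d\|_2^2-4R\,|s(d)|\,\|d\|_2\ge-4R^2|s(d)|^2.
\]
We have $\chi_\Omega\in\HH_\Omega(y)$, so $m_\Omega=0$. The sets $\Omega_k=(0,1-1/k)$, $k\ge2$, form an admissible perturbation of both kinds. Integrating the equation over $\Omega_k$ gives $s(2+4|s-1|)<2$ for $s=s(z)$, which forces $s<1/2$. By the Cauchy--Schwarz inequality, $m_{\Omega_k}\ge(1/2-1/k)^2\to1/4$.
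\end{example}

\begin{example}[the meaning of $p$-stability]\label{exS}
Let $\Omega\subset\subset D$ be any open set that is not $2$-stable in the sense of Section \ref{sec:dom}. Choose $u\in W^{1,2}(\R^N)\setminus W_0^{1,2}(\Omega)$ vanishing a.e.\ outside $\overline\Omega$. Let $f=-\Delta u+u$, $g=0$ and $F_\omega(y,z)=z-2y$. Then $\HH_\omega(y)=\{y\}$, and (E) and (R) hold. Let $z_d$ be the solution of \eqref{pde} on $\Omega$, so that $m_\Omega=0$. The $1/k$-neighbourhoods $\Omega_k$ of $\Omega$ lie in $D$ for large $k$ and satisfy $\Omega_k\xrightarrow{\rm top}\Omega$. The elliptic state on each of them is $u$. Hence $m_{\Omega_k}=\|u-z_d\|_2^2$ is a positive constant, and stability fails.
\end{example}

\end{document}
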